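# A Short Proof of Root-n Inference for Debiased Machine Learning with Data-Driven Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çetin (2025, Theorem 6.2) states a central limit theorem for a cross-fitted causal estimator whose trimming threshold is chosen from the data. We show that the statement is false as printed, and we give a short proof of a corrected version. The main correction measures the $n^{-1/4}$ propensity error on a relative scale. The corrected theorem covers discrete and continuous treatments and keeps all three conclusions: asymptotic normality, variance estimation, and negligible trimming bias. The proof confines all trimming to one rare set and applies the inequalities of Markov, Chebyshev, and Kolmogorov. It works for every rule that selects the threshold.

**JEL Codes:** C14, C21

**Keywords:** double machine learning, weak overlap, trimming, cross-fitting, average partial effect

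## 1 Introduction

Inverse-propensity weights are unstable when overlap is weak, so researchers often discard poorly supported units and let the data choose the cut-off. The main theorem of Çetin (2025) asserts that a vanishing cut-off has no first-order effect on the resulting double-machine-learning (DML) estimator. Its proof passes through pathwise derivatives, a second-order expansion, an anti-concentration bound, a uniform law of large numbers, consistency of the selected threshold, and a Lyapunov argument. We mark that paper's numbering with Ç, so the result in question is Theorem Ç6.2.

Several strands of work treat neighboring problems. Without trimming, the standard short argument conditions on the training folds, applies Chebyshev's inequality, and bounds the bias by a product of errors (Chernozhukov *et al.*, 2018; Chernozhukov, Newey, and Singh, 2023; Kennedy, 2024). Klyne and Shah (2023) carry it out for average partial effects. We reuse that argument. Ma and Wang (2020) allow a data-driven threshold for inverse weighting with parametric propensities. Khan and Ugander (2024) and Branson *et al.* (2023) allow flexible learners but target trimmed estimands. The closest work is Dorn (2026), on binary treatments. He controls the thresholded region through its small probability, an idea we also use, and shows that weak overlap raises the required first-stage rates.

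This paper makes two contributions. First, it shows that Theorem Ç6.2 cannot be proved under its printed hypotheses, even after its misprints are fixed. We therefore do not prove the literal statement. We prove its conclusions under corrected hypotheses, and Remarks 2.1 and 3.1 list the changes.

Second, it replaces the original chain of lemmas by one observation: there is a set of probability $o_p(n^{-1/2})$ outside which no threshold on the grid trims anything. Consequently we never compare estimated and true trimming indicators, and we never study the selected threshold. No anti-concentration condition, fourth moment, Taylor expansion, or empirical-process theory is needed.

Section 2 states the assumptions and Section 3 defines the estimator. Section 4 gives the theorem and the counterexamples, and Section 5 concludes. The complete proof of the theorem is in Appendices A.1–A.3.

## 2 Setup and Assumptions

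Let $Z_i=(Y_i,D_i,W_i)$, $i\le n$, be i.i.d. draws of an outcome, a treatment, and covariates from a fixed law $P$ with $E|Y|<\infty$. Write $X=(D,W)$, $m(X)=E[Y\mid X]$, and $\varepsilon=Y-m(X)$. There are two designs.

- In the *discrete* design, $D\in\{0,\dots,K\}$ has dummies $D_\ell$ and propensities $p_\ell(W)>0$. An arm $k\geq1$ is fixed.
- In the *continuous* design, $D$ lies in a compact interval $\mathcal D$. Its conditional density $f(d\mid W)$ is positive and differentiable in the interior. We write $\partial$ for the derivative in $d$.

The sample is split, independently of the data, into a fixed number of folds. Each fold uses fits $\hat m$ and $\hat p_\ell>0$ (or $\hat f\ge0$) trained on the other folds. In the continuous design, $m$, $\hat m$, and $\hat f$ are absolutely continuous in $d$. Put $h=\hat m-m$ and $h_\ell=h(\ell,W)$, and define:

| | Discrete | Continuous |
|---|---|---|
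| Contrast $Lu$ | $u(k,W)-u(0,W)$ | $\partial u(D,W)$ |
| Weight $\alpha$ | $D_k/p_k-D_0/p_0$ | $-\partial f/f$ |
| Overlap $\pi$ | $\min_\ell p_\ell$ | $f$ |
| Assignment error $r_1$ | $\max_\ell\lvert p_\ell/\hat p_\ell-1\rvert$ | $\lvert\hat f/f-1\rvert$ |
| Regression error $r_2$ | $\lvert h_0\rvert+\lvert h_k\rvert$ | $\lvert\partial h\rvert+\lvert\hat\alpha h\rvert$ |

Here $\hat\alpha$ and $\hat\pi$ are the plug-in versions, with $\hat\alpha=0$ where $\hat f=0$. Let $r=r_1+r_2$. The target, its influence function, and its variance are
$$\theta=E[Lm],\qquad \varphi=Lm-\theta+\alpha\varepsilon,\qquad V=E[\varphi^2].$$

For a function $u$ built from the fits, $Pu$ is its integral with the fits held fixed. Conditions on $Pu$ apply to each fold. The average $P_nu=n^{-1}\sum_i u(Z_i)$ evaluates each observation with its own fold's fits.

**Assumption 2.1 (Unconfoundedness).** *Each potential outcome $Y(d)$ is independent of $D$ given $W$.*

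This serves only to interpret $\theta$ as an average treatment effect or average partial effect.

**Assumption 2.2 (Weak overlap and vanishing grid).** *For some $\delta>0$, $P(\pi<t)=O(t^\delta)$ as $t\downarrow0$. The finite grids $\mathcal G_n\subset(0,1)$ have maxima $\bar\tau_n$ with $n\bar\tau_n^{2\delta}\to0$.*

**Assumption 2.3 (Moments).** *$V<\infty$ and $|Lm|\le C$. In the discrete design, $E[\alpha^2]<\infty$.*

The trimmed support is $S=\{\pi\ge\bar\tau_n\}\cup\{\hat\pi\ge\min\mathcal G_n\}$, with norm $\|u\|_S^2=P[1_Su^2]$.

**Assumption 2.4 (First-stage rates).** *(a) $\|r\|_S=o_p(n^{-1/4})$. (b) $\|(\hat\alpha-\alpha)\varepsilon\|_S=o_p(1)$.*

**Assumption 2.5 (Boundary).** *In the continuous design, $\hat fh=0$ at both endpoints of $\mathcal D$.*

**Remark 2.1 (Comparison with the printed hypotheses).** Assumptions 2.1 and 2.2 are hypotheses (i), (ii), and (iv) of Theorem Ç6.2. The differences are as follows.

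1. *Moments.* Finite $V$ is implicit in the conclusion. Bounded conditional effects are assumed in Theorem Ç6.1 and Lemma Ç6.1(i), which supplies the stated bias bound. The condition on $E[\alpha^2]$ is added. It follows from $V<\infty$ if $\mathrm{Var}(Y\mid X)$ is bounded away from zero.
2. *Scale.* Assumption 2.4(a) has the nuisance functions and exponent of Assumption Ç2.6, but weights the errors. The unweighted rates on $S$ imply it whenever $1/\hat p_\ell$ (or $1/f$ and $|\hat\alpha|$) are uniformly bounded on $S$.
3. *Support.* The set $S$ includes every point the estimator can retain. Its part with $\pi<\bar\tau_n$ has probability $o(n^{-1/2})$, so it adds nothing to (a) if $r$ is bounded there.
4. *Weights.* Assumption 2.4(b) is added and requires no rate. Klyne and Shah (2023) use the same condition without trimming. Remark 4.1 removes it in most discrete applications.
5. *Boundary.* Assumption Ç2.4 and the boundary condition in Remark Ç3.3 force $h=0$ at the endpoints, which implies Assumption 2.5.

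## 3 Orthogonal Score & Estimator

Let $T_\tau=1\{\hat\pi\ge\tau\}$ and
$$\hat\psi=L\hat m+\hat\alpha(Y-\hat m).$$
This is the augmented inverse-propensity score (Robins, Rotnitzky, and Zhao, 1994) or the average-derivative score (Newey and Stoker, 1993). Let $\hat\tau$ be any random element of $\mathcal G_n$, for example the mean-squared-error choice of Section Ç6.3. With $N=nP_nT_{\hat\tau}$, set
$$\hat\theta=\frac nN\,P_n[T_{\hat\tau}\hat\psi],\qquad \hat V=\frac n{N^2}\,P_n\big[T_{\hat\tau}(\hat\psi-\hat\theta)^2\big].$$
The trimmed estimand is $\theta(\tau)=E[Lm\mid\pi\ge\tau]$.

**Remark 3.1 (Three misprints).** Algorithm Ç1 has $\hat m_{D_i}$ where equation Ç(6) requires $\hat m_k$. Equation Ç(5) weights the residual by $+\partial f/f$, and Proposition 4.2 shows that this sign fails. Finally, the printed $\hat V$, reproduced above, tends to zero. The estimator of $V$ is $n\hat V$.

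## 4 Asymptotic Theory & Inference

### 4.1 Negligible terms and the exceptional set

Call a family $(u_\tau)_{\tau\in\mathcal G_n}$ *negligible* if
$$\max_\tau|\sqrt n\,P_nu_\tau|=o_p(1)\qquad\text{and}\qquad\max_\tau P_nu_\tau^2=o_p(1).$$
A finite sum of negligible families is negligible.

**Lemma 4.1 (Three criteria).** *Let $u$ and $v$ be functions determined by each fold's training data. Each of the following makes $(u_\tau)$ negligible:*

- *(M) $|u_\tau|\le v$ for all $\tau$, and $Pv=o_p(n^{-1/2})$.*
- *(C) $u_\tau=u$ for all $\tau$, with $Pu=o_p(n^{-1/2})$ and $Pu^2=o_p(1)$.*
- *(K) $u_\tau=T_\tau u$ or $u_\tau=(1-T_\tau)u$, with $E[u\mid X]=0$ for fixed fits and $Pu^2=o_p(1)$.*

*Proof.* See Appendix A.1. □

Define the exceptional set and the regression remainder by
$$B=\{\pi<4\bar\tau_n\}\cup\{r\ge\tfrac12\},\qquad R=Lh-\hat\alpha h.$$

**Lemma 4.2 (Exceptional set).** *Under Assumptions 2.2–2.5:*

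*(i) $P(B)=o_p(n^{-1/2})$. Off $B$ we have $\hat\pi>2\bar\tau_n$, so $T_\tau=1$ there for every $\tau\in\mathcal G_n$.*

*(ii) $P[1_{B^c}R]$ and $P[1_{B\cap S}|R|]$ are $o_p(n^{-1/2})$, and $P[1_{B^c}R^2]=o_p(1)$.*

*Proof.* See Appendix A.2. □

### 4.2 Root-n inference for any selected threshold

**Theorem 4.1 (Central limit theorem).** *Under Assumptions 2.1–2.5, in either design and for any random $\hat\tau\in\mathcal G_n$,*
$$\sqrt n(\hat\theta-\theta)=\sqrt n\,P_n\varphi+o_p(1)\xrightarrow{d}N(0,V).$$
*In addition, (a) $n\hat V\xrightarrow{p}V$, and (b) $\sqrt n\,|\theta(\hat\tau)-\theta|=O(\sqrt n\,\bar\tau_n^\delta)=o(1)$.*

*Proof Sketch.* Split $T_\tau(\hat\psi-\theta)-\varphi$ into the outcome noise and the remaining parts on and off $B$. The part off $B$ does not depend on $\tau$, the part on $B$ is small in absolute value, and the noise forms partial sums. Criteria (C), (M), and (K) apply in turn. Appendix A.3 gives the full proof. □

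**Remark 4.1 (Discrete arms).** If $E[|\varepsilon|\mid X]$ is bounded, the discrete case needs neither Assumption 2.4(b) nor criterion (K); see Appendix A.3. So for bounded outcomes with $E[1/p_0+1/p_k]<\infty$, the only change of hypothesis is to replace Assumption Ç2.6 by Assumption 2.4(a).

### 4.3 Why the printed statement needs correction

Appendix ÇA.7 pulls the factor $1/(p_k\hat p_k)$ out of a Cauchy–Schwarz bound through its mean, where a supremum is needed. The next result shows that no other argument can fill the gap. It is an explicit instance, for this estimator, of the phenomenon studied by Dorn (2026).

**Proposition 4.1 (Absolute rates do not suffice).** *There is a binary design with $|Y|=1$, $E[\varphi^4]<\infty$, and uniformly consistent fits such that, for every $\beta\in[0,1)$ and both arms,*
$$\|h_\ell\|_{L^2(P)}+\big\|(\hat p_\ell-p_\ell)/\hat p_\ell^{\,\beta}\big\|_{L^2(P)}=o(n^{-1/4}).$$
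*All assumptions of Theorem 4.1 other than 2.4(a) hold. Yet $\sqrt n(\hat\theta-\theta)\xrightarrow{p}\infty$ for every admissible grid and every selection rule.*

The case $\beta=0$ refutes Theorem Ç6.2. Assumption 2.4(a) uses $\beta=1$, which is therefore the smallest power that works.

**Proposition 4.2 (Continuous doses).** *In the continuous design, the limit in Theorem 4.1 can fail if (i) the printed sign is used, (ii) Assumption 2.5 is dropped, or (iii) Assumption 2.4(b) is dropped.*

*Proofs.* See Appendices A.4 and A.5. □

## 5 Conclusion

When first-stage errors are measured on the scale of the weights, every threshold on a vanishing grid acts inside one rare set. Three classical inequalities then give the limit law and the variance estimate together, however the threshold is chosen. The many-arm and clustered extensions in Çetin (2025) are separate results and are not treated here.

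## A Proofs of Main and Auxiliary Results

An integral assumed to be $o_p(1)$ is finite on a training-sample event of probability tending to one. We work on that event.

### A.1 Proof of Lemma 4.1

The number of folds is fixed, so it suffices to treat one fold conditionally on its training data. A conditional probability that is $o_p(1)$ has expectation tending to zero.

**(M)** Markov's inequality gives $\sqrt nP_nv=o_p(1)$. Since $v\ge0$, also $P_nv^2\le(\sqrt nP_nv)^2=o_p(1)$.

In the other two cases $u_\tau^2\le u^2$, and $P_nu^2=o_p(1)$ by Markov's inequality. It remains to bound the sums.

**(C)** The fold's contribution to $\sqrt nP_nu$ has mean at most $\sqrt n|Pu|$ in absolute value and variance at most $Pu^2$. Apply Chebyshev's inequality.

**(K)** Condition also on the fold's $X_i$ and sort them by $\hat\pi(X_i)$. The $u(Z_i)$ are then independent and centered, and each $\sum_iu_\tau(Z_i)$ is a partial sum from one end of this list. By Kolmogorov's maximal inequality, some such sum exceeds $x\sqrt n$ in absolute value with probability at most $\sum_iE[u^2\mid X_i]/(nx^2)$. Averaging over the $X_i$ gives at most $Pu^2/x^2$. □

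### A.2 Proof of Lemma 4.2

We use one form of dominated convergence. If $F\ge0$ is fixed and integrable, $0\le\xi\le1$, and $P\xi=o_p(1)$, then
$$P[F\xi]=o_p(1),\tag{1}$$
because $P[F\xi]\le M\,P\xi+P[F1\{F>M\}]$ for every $M$.

**(i)** Off $B$ we have $r_1<1/2$, so $\hat\pi>\pi/2\ge2\bar\tau_n$. Since $B^c\subset\{\pi\ge4\bar\tau_n\}\subset S$,
$$P(B)\le P(\pi<4\bar\tau_n)+4\|r\|_S^2=o_p(n^{-1/2}).$$
Using $(1+r)^2\le2+2r^2$, we also get
$$P[1_{B^c}r^2]+P[1_{B\cap S}(1+r)^2]=o_p(n^{-1/2}).\tag{2}$$

**(ii) Discrete design.** Here $R=h_k(1-D_k/\hat p_k)-h_0(1-D_0/\hat p_0)$, so
$$|E[R\mid W]|\le r_1r_2\le r^2,\qquad E[|R|\mid W]\le(2+r_1)r_2\le(1+r)^2.$$
The sets $B$ and $S$ depend only on $W$, so (2) gives the first two claims. Off $B$, $|R|\le(1+2|\alpha|)r$. The third claim follows from (1) with $F=(1+2|\alpha|)^2$ and $\xi=1_{B^c}r^2$.

**(ii) Continuous design.** Here $|R|\le r_2$, so (2) gives the second and third claims. For the first, cut off the fitted density by setting
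$$\rho=\min\{\hat f,\,2(\hat f-\bar\tau_n)_+\},\qquad q=\partial(\rho h)/f.$$
As a function of $\hat f$, $\rho$ is 2-Lipschitz, vanishes below $\bar\tau_n$, and equals $\hat f$ above $2\bar\tau_n$. Also $\partial(\hat fh)=\hat fR$ where $\hat f>0$. Hence, almost everywhere,
$$q=(\hat f/f)R\ \text{ off }B,\qquad |q|\le2(\hat f/f)\,r_2\,1_S\le2(1+r)^2\,1_S.$$
Thus $q$ is integrable. The function $\rho h$ is absolutely continuous, and it vanishes at the endpoints by Assumption 2.5. Therefore $Pq=E\int_{\mathcal D}\partial(\rho h)=0$, and
$$|P[1_{B^c}R]|=\big|P[1_{B^c}(1-\hat f/f)R]-P[1_Bq]\big|\le P[1_{B^c}r^2]+2P[1_{B\cap S}(1+r)^2].$$
Now apply (2). □

### A.3 Proof of Theorem 4.1

**1. Linear representation.** We have $\hat\psi=Lm+R+\hat\alpha\varepsilon$. Since $T_\tau=1$ off $B$ and $T_\tau=0$ off $S$,
$$\begin{aligned}T_\tau(\hat\psi-\theta)-\varphi={}&1_{B^c}R+1_B\{T_\tau R-(1-T_\tau)(Lm-\theta)\}\\&+T_\tau1_S(\hat\alpha-\alpha)\varepsilon-(1-T_\tau)1_B\alpha\varepsilon.\end{aligned}\tag{3}$$
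Each of the four terms is negligible:

- The first satisfies (C), by Lemma 4.2.
- The second satisfies (M) with $v=1_{B\cap S}|R|+2C1_B$, by Lemma 4.2.
- The third satisfies (K), by Assumption 2.4(b).
- The fourth satisfies (K), by (1) with $\xi=1_B$ and $F=\alpha^2\varepsilon^2$, which is integrable by Assumption 2.3.

Negligibility is uniform in $\tau$, so we may set $\tau=\hat\tau$.

**2. Asymptotic normality.** By (M), $0\le1-N/n\le P_n1_B=o_p(1)$. Hence
$$\sqrt n(\hat\theta-\theta)=\frac nN\sqrt n\,P_n[T_{\hat\tau}(\hat\psi-\theta)]=\{1+o_p(1)\}\{\sqrt nP_n\varphi+o_p(1)\}.$$
The $\varphi(Z_i)$ are i.i.d. with mean zero and variance $V$, so the classical central limit theorem applies.

**3. Variance estimator.** By Step 1 and the triangle inequality in $L^2(P_n)$, the norms of $T_{\hat\tau}(\hat\psi-\theta)$ and $\varphi$ differ by $o_p(1)$. The law of large numbers gives $P_n\varphi^2\to V$. Therefore
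$$n\hat V=(n/N)^2P_n[T_{\hat\tau}(\hat\psi-\theta)^2]-(n/N)(\hat\theta-\theta)^2\xrightarrow{p}V.$$

**4. Trimming bias.** Since $P[Lm-\theta]=0$, every $\tau\le\bar\tau_n$ satisfies
$$|\theta(\tau)-\theta|=\frac{|P[(Lm-\theta)1\{\pi<\tau\}]|}{P(\pi\ge\tau)}\le\frac{2C\,P(\pi<\bar\tau_n)}{P(\pi\ge\bar\tau_n)}=O(\bar\tau_n^\delta).\qquad\square$$

*Proof of Remark 4.1.* Assumption 2.4(b) and (K) were used only for the second line of (3), which equals $(T_\tau\hat\alpha-\alpha)\varepsilon$. In the discrete design, $|\hat\alpha-\alpha|\le r_1|\alpha|$. The part off $B$ is centered and free of $\tau$, so it satisfies (C) by (1) with $F=\alpha^2\varepsilon^2$ and $\xi=1_{B^c}r^2$. The part on $B$ is bounded by $1_B(1+1_Sr)|\alpha\varepsilon|$. Because $E[|\alpha|\mid W]=2$, the mean $E[|\alpha\varepsilon|\mid W]$ is bounded. So (M) holds by Lemma 4.2(i) and (2). □

### A.4 Proof of Proposition 4.1

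Let $W$ be uniform on $[0,1]$ and $p_1=W^{1/4}/2$. Let $Y=Y(0)=Y(1)$ be a fair sign independent of $X$. Then $m=0$, $\theta=0$, $\varphi=\alpha Y$, and $E[\varphi^4]=E[p_0^{-3}+p_1^{-3}]<\infty$. Since $P(\pi<t)=16t^4$ for $t\le1/2$, a grid is admissible exactly when $\bar\tau_n=o(n^{-1/8})$.

For large $n$, put $a=n^{-1/2}(\log n)^3$, $b=(\log n)^{-2}$, and $A=\{a\le W\le2a\}$. Take
$$\hat p_1=(1+1_A)p_1,\qquad\hat p_0=1-\hat p_1,\qquad\hat m(1,\cdot)=b1_A,\qquad\hat m(0,\cdot)=0.$$
These fits are uniformly consistent. The two squared norms in the proposition are at most $ab^2=n^{-1/2}/\log n$ and $O(a^{1+(1-\beta)/2})$, and both are $o(n^{-1/2})$. Assumption 2.4(b) holds because $|\hat\alpha-\alpha|\le1_A|\alpha|$.

On $A$, both $\pi$ and $\hat\pi$ are at least $a^{1/4}/2>\bar\tau_n$. Off $A$, the fits are exact. Hence
$$T_\tau\hat\psi=\varphi+(\hat\psi-\varphi)-1\{\pi<\tau\}\varphi.$$
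The last term satisfies (M), since $P[1\{\pi<\bar\tau_n\}|\varphi|]=32\bar\tau_n^4=o(n^{-1/2})$. The middle term has mean $ab/2$ and second moment $O(P[1_A\alpha^2])=o(1)$, so after centering it satisfies (C). Finally, $N/n\xrightarrow{p}1$ and $\sqrt n\,ab=\log n$. Thus $\sqrt n\,\hat\theta/\log n\xrightarrow{p}1/2$. □

### A.5 Proof of Proposition 4.2

Let $W$ be constant and $f(d)\propto\exp(d)$ on $[0,1]$. Let all potential outcomes equal a fair sign $Y$ independent of $D$. Then $\theta=0$, $\alpha=-1$, and $V=1$. In each case below the remaining assumptions hold, and nothing is trimmed for large $n$.

**(i)** Take $\hat f=f$ and $\hat m=n^{-1/3}u$ with $u(d)=d(1-d)$. The printed score is $Y+n^{-1/3}(\partial u-u)$. Integration by parts gives $E[\partial u-u]=-2E[u]<0$, so $\sqrt n\,\hat\theta\xrightarrow{p}-\infty$.

**(ii)** Take $\hat f=f$ and $\hat m\equiv n^{-1/3}$. Then $\hat\psi=n^{-1/3}-Y$, so $\sqrt n\,\hat\theta\xrightarrow{p}\infty$.

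**(iii)** Take $\hat m=0$ and $\hat f(d)\propto\exp\{d+n^{-1}\sin(nd)\}$, so that $r=O(1/n)$. Then $\hat\psi=-\{1+\cos(nD)\}Y$ is bounded and centered, and its variance tends to $3/2$ by the Riemann–Lebesgue lemma. By Lindeberg's theorem the limit law is $N(0,3/2)$, whereas $V=1$. □
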